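# Beating Factor Two for Directed Network Design with Non-Crossing In- and Out-Requirements

Claude

*Autonomous unpublished manuscript*

Directed network design with crossing supermodular requirements has a standard two-approximation algorithm. It splits the constraints into in-requirements and out-requirements, covers each half optimally, and returns the union. We beat the factor of two for arbitrary nonnegative costs and arbitrary integer requirements, under one structural assumption: a set with an in-requirement and a set with an out-requirement are always nested or disjoint. Each half may be any intersecting supermodular system given by a separation oracle. Our randomized polynomial-time algorithm has expected cost at most $2-10^{-19}$ times the value of the natural LP relaxation. Special cases include weighted directed tree augmentation with arbitrary demands, and rooted $k$-arc-connectivity with lower bounds on out-degrees. Strong connectivity does not satisfy the assumption, and the general crossing supermodular case remains open.

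(*Networks-Graphs; Integer Programming; Analysis of Algorithms*)

---

## 1. Introduction

Let $G=(V,E)$ be a directed multigraph with arc costs $c\ge 0$. Write $\delta^-(S)$ and $\delta^+(S)$ for the sets of arcs entering and leaving $S$. A set family is *intersecting* if it contains the union and the intersection of any two of its members that meet. An integer function $f$ on such a family is *intersecting supermodular* if $f(A)+f(A')\le f(A\cap A')+f(A\cup A')$ whenever $A\cap A'\neq\emptyset$. Given two such functions, $f$ on $\mathcal A$ and $g$ on $\mathcal B$, we study the integer program

$$
\begin{aligned}
(IP)\qquad \min\ & \sum_{e\in E}c_ex_e\\
\text{s.t. }\ & x(\delta^-(A))\ge f(A) && \text{for each } A\in\mathcal A, &&(1)\\
& x(\delta^+(B))\ge g(B) && \text{for each } B\in\mathcal B, &&(2)\\
& x_e\in\{0,1\} && \text{for each } e\in E.
\end{aligned}
$$

Its relaxation, with $0\le x\le 1$, is denoted $(LP)$. We call the instance *non-crossing* if every $A\in\mathcal A$ and every $B\in\mathcal B$ are nested or disjoint. Members of the same family may overlap freely.

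The crossing supermodular problem of Melkonian and Tardos (2004, 2005) takes the form $(IP)$ once a root $r$ is chosen. The sets avoiding $r$ form $\mathcal B$, and the complements of the other sets form $\mathcal A$. The instance is non-crossing exactly when no constrained set containing $r$ crosses one avoiding $r$. Here are three non-crossing problems.

- *Directed tree augmentation with demands.* The constrained sets form a cross-free family and have arbitrary requirements. The case of unit requirements is weighted directed tree augmentation, which is APX-hard (Neuwohner et al. 2025).
- *Rooted connectivity with out-degree requirements.* Every node $v\ne r$ needs $k$ arc-disjoint paths from $r$ and at least $g(v)$ outgoing arcs. This contains the Hamiltonian path problem.
- *Two-tier networks.* The nodes other than $r$ are partitioned into regions. Every node needs $\ell$ arc-disjoint paths out of its region. After the regions are contracted, every region needs $k$ arc-disjoint paths from $r$. Both families can now have exponential size.

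Either of the systems (1) and (2) alone can be solved exactly (Frank 1979), so the union of two optimal solutions is a two-approximation. For strong connectivity, this is the algorithm of Frederickson and JáJá (1981). Iterated rounding gives a factor of three for crossing supermodular requirements (Gabow 2007). Melkonian and Tardos (2005) proved a factor of three for a primal-dual algorithm for strong connectivity. They also found experimentally that re-solving with modified costs helps, both with penalties and with the drop technique of Zhu et al. (1999). They asked how such algorithms extend to other directed problems, particularly those with higher requirements.

Two recent results go below two in special cases with unit requirements. Hajiaghayi and Yun (2026) obtain $2-2^{-3\cdot 10^{11}}$ for weighted strong connectivity, relative to the natural LP. Neuwohner et al. (2025) obtain $1.75+\epsilon$ for directed tree augmentation when the ratio between costs is bounded, using a strengthened LP. For undirected weighted tree augmentation, Traub and Zenklusen (2021) beat the factor of two, and Alimi et al. (2026) did so relative to the cut LP. For the three problems above with arbitrary costs, we know of no published guarantee below two.

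**Theorem 1** *Suppose $(IP)$ is feasible and non-crossing, the costs are rational, and (1) and (2) can each be separated in polynomial time. Then a randomized polynomial-time algorithm returns a feasible solution whose expected cost is at most $2-10^{-19}$ times the optimal value of $(LP)$. In particular, the integrality gap of non-crossing instances is at most $2-10^{-19}$.*

The constant depends neither on the costs nor on the requirements, and we have not tried to optimize it. The theorem is incomparable with that of Hajiaghayi and Yun. It allows general supermodular requirements, but it does not cover strong connectivity.

To beat two, we must make the two halves use common arcs. We do this by giving a tiny discount to a random sample of arcs. Our main technical result says that, in the only difficult case, an optimal solution of either half then puts much of its cost on the sample. This holds even when the LP values are very small and the costs span many scales. Giving the two halves slightly correlated samples then produces the common arcs.

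Several ingredients come from earlier work. Independent rounding of the halves is due to Laekhanukit et al. (2012); see also Hershkowitz et al. (2021). Hajiaghayi and Yun also use discounts and correlate the two halves, by means of reference trees and an information bound for arborescences. The leave-one-out argument in Section 3.4 follows Clarkson (1995) and Gärtner and Welzl (2001). The laminar description of an extreme point is standard (Edmonds and Giles 1977, Jain 2001). A charging of branch heights to total tree length, similar to Lemma 2, appears in Alimi et al. (2026). The new part is the auxiliary program of Section 3.2 and its analysis, which let one counting argument handle all cost scales at once.

Section 2 describes the algorithm. Section 3 proves the guarantee and gives examples showing the role of the assumption. Section 4 lists open problems.

## 2. The Discount Algorithm

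### 2.1 General Two-Cover Technique

Let $P_{in}$ and $P_{out}$ be the sets of points of $[0,1]^E$ satisfying (1) and (2), respectively. Both polytopes have integral vertices (Frank 1979). We call their integral points *in-covers* and *out-covers*, and identify them with arc sets. Given a separation oracle, we can find an optimal vertex in polynomial time, and we can write any rational point of the polytope as a convex combination of vertices (Grötschel et al. 1988). The union of an in-cover and an out-cover is feasible for $(IP)$.

We use the constants

$$
m=20,\qquad M=1000,\qquad \rho=5\cdot10^{-6},\qquad \eta=10^{-15},\qquad \epsilon=10^{-19}.
$$

First solve $(LP)$ and buy every arc of value at least $2/3$. These arcs cost at most $3/2$ times their contribution to the LP value. Delete them from $E$ and subtract their coverage from $f$ and $g$. Cut functions are submodular, so the residual instance is again a non-crossing instance of $(IP)$.

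From now on, all notation refers to the residual instance. Let $x$ be the rest of the LP solution, so that $x\in P_{in}\cap P_{out}$ and $x\le 2/3$. Put $L=c(x)=\sum_e c_ex_e$. It suffices to find a solution of expected cost at most $(2-\epsilon)L$. Let $L_{in},L_{out}\le L$ be the minimum costs of an in-cover and an out-cover. Call an arc *small* if $x_e\le 1/M$. Two cases are easy.

- *Case 1: $\min(L_{in},L_{out})\le(1-\epsilon)L$.* The union of two optimal covers costs at most $(2-\epsilon)L$.
- *Case 2: The arcs that are not small contribute at least $L/4$ to $c(x)$.* Draw an in-cover and an out-cover independently, each with expectation $x$. Their union has expected cost $\sum_e c_e(2x_e-x_e^2)\le(2-\frac1{4M})L$.

### 2.2 Choosing the Discounted Arcs

For $R\subseteq E$, let $c^R_e=(1-\eta)c_e$ if $e\in R$, and $c^R_e=c_e$ otherwise. Let $\mathrm{In}(R)$ and $\mathrm{Out}(R)$ be an in-cover and an out-cover of minimum $c^R$-cost, computed by fixed deterministic algorithms.

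The two halves might prefer disjoint parts of a common sample. We therefore discount an arc for the out-cover only if the in-cover has accepted it in a separate trial. All random draws below are independent unless stated otherwise.

**Algorithm 2.1** Discount Algorithm

---

1. If Case 1 or Case 2 applies, return the solution described there.
2. For each arc $e$, draw $\theta_e$ uniformly from $[0,1]$. With probability $\rho$, set $\theta'_e=\theta_e$. Otherwise, draw $\theta'_e$ uniformly afresh.
3. Let $R=\{e \text{ small}: \theta_e\le mx_e\}$.
4. For each small arc $e$, draw an independent copy $R_e$ of the random set $R$. *Mark* $e$ if $e\in \mathrm{In}(R_e\cup\{e\})$.
5. Let $R'=\{e \text{ small and marked}: \theta'_e\le Mx_e\}$.
6. Return $\mathrm{In}(R)\cup \mathrm{Out}(R')$.

---

The algorithm solves $O(|E|)$ linear programs, and its output is always feasible.

## 3. Approximation Guarantee for the Discount Algorithm

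In Sections 3.1–3.5 we assume that Case 1 does not apply, so

$$
L_{in},\,L_{out}>(1-\epsilon)L. \tag{3}
$$

In particular, $L>0$. The guarantee rests on the following theorem.

**Theorem 2** *Assume that the instance is non-crossing, that $x\le 2/3$, and that (3) holds. Let $R$ contain each arc $e$ independently with an arbitrary probability $p_e$. Then there are numbers $h_e\in[0,1]$ such that*

$$
\sum_e c_ep_eh_e\le 7L
\qquad\text{and}\qquad
\mathbb E\,c(\mathrm{In}(R)\cap R)\ \ge\ \sum_e c_ex_e(1-h_e)-\frac{L}{1000}.
$$

*The same statement holds with $\mathrm{Out}$ in place of $\mathrm{In}$.*

Reversing all arcs exchanges the two statements, so we prove only the first.

**Outline of the proof.** Section 3.1 shows that most of $c(x)$ lies on arcs leaving a set of $\mathcal B$ whose dual height is comparable to the cost of the arc. Section 3.2 offers the discount on a tiny quota of each such arc, whether sampled or not. The number $h_e$ will be the probability that $e$ is unsampled and its quota is exhausted. Section 3.3 shows that the *sampled* arcs with exhausted quotas cost at most $7L$ in total, for every $R$. Section 3.4 converts this into the bound on $h_e$ and proves Theorem 2. Section 3.5 derives Theorem 1.

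### 3.1 Dual Solutions and Heights

For weights $y\ge0$ on $\mathcal A$, define the *load* of an arc by $y(e)=\sum_{A:e\in\delta^-(A)}y_A$. For weights on $\mathcal B$, define loads using $\delta^+$.

**Lemma 1** *For each arc $e$, let $\varphi_e$ be a convex piecewise linear function on $[0,1]$ with $\varphi_e(0)=0$ and all slopes in $[(1-\eta)c_e,c_e]$. Let $u$ minimize $\varphi(u)=\sum_e\varphi_e(u_e)$ over $P_{in}$. Then there are weights $y\ge0$ on $\mathcal A$ such that:*

*(a) the support of $y$ is laminar, and $u(\delta^-(A))=f(A)$ for each of its members;*

*(b) $u_e$ minimizes $\varphi_e(s)-s\,y(e)$ over $s\in[0,1]$, for each $e$;*

*(c) $\varphi(u)\le\sum_e\min\{\varphi_e(x_e),\,x_e\,y(e)\}$;*

*(d) $\sum_A y_A\le 1.1L$.*

*The analogous statement holds for $P_{out}$.*

**Proof:** By LP duality, $\varphi(u)$ is the maximum over $y\ge0$ of

$$
\sum_A f(A)y_A+\sum_e\min_{0\le s\le1}\big(\varphi_e(s)-s\,y(e)\big). \tag{4}
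$$

Suppose two sets of the support meet and are not nested. Moving equal weight from both to their intersection and union increases no load and does not decrease the first sum. It preserves $\sum_A y_A$ and increases $\sum_A y_A|A|^2$. Hence, among the maximizers of (4) with a given total weight, one that maximizes $\sum_A y_A|A|^2$ has laminar support. Setting $y_A=0$ whenever $f(A)\le0$ does not decrease (4), so we may also assume $f\ge 1$ on the support. Complementary slackness now gives (a) and (b).

Feasibility of $x$ gives $\sum_A f(A)y_A\le\sum_e x_e\,y(e)$. Taking $s=x_e$ or $s=0$ in each term of (4) proves (c). Taking $s=\frac32x_e\le1$ gives

$$
\varphi(u)\le \tfrac32L-\tfrac12\sum_A f(A)y_A .
$$

By (3), $\varphi(u)\ge(1-\eta)(1-\epsilon)L$. Thus $\sum_A y_A\le 3L-2\varphi(u)\le1.1L$. □

Apply the lemma to $P_{out}$ with $\varphi_e(s)=c_es$, and call the resulting weights $w$. These weights stay fixed and do not depend on $R$. Define

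$$
E^\circ=\{e\in E:\ c_e>0,\ w(e)\ge c_e/2\}.
$$

By (3) and Lemma 1(c), $\sum_e x_e\min\{c_e,w(e)\}\ge(1-\epsilon)L$. Therefore

$$
\sum_{e\notin E^\circ}c_ex_e\le2\epsilon L. \tag{5}
$$

For weights $y$ with laminar support, define the *height* of a member $A$ of the support recursively. It is $y_A$ plus the largest height of a child of $A$, where the latter is zero if $A$ has no children. For $t>0$, form a node set $T_y(t)$ by choosing one node from each inclusion-minimal member of height at least $t$. Every member of height at least $t$ contains a node of $T_y(t)$.

**Lemma 2** $\int_0^\infty|T_y(t)|\,dt=\sum_A y_A$.

**Proof:** A member $A$ of height $\lambda$ is minimal among those of height at least $t$ exactly when $\lambda-y_A<t\le\lambda$. □

The members entered by a given arc form a chain. Hence an arc with $y(e)\ge t>0$ enters a member of height at least $t$. Similarly, an arc with $w(e)\ge t>0$ leaves a member of the support of $w$ of height at least $t$.

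### 3.2 An Auxiliary Program

The program in this section is used only in the analysis. List $E^\circ$ as $e_1,e_2,\dots$ in order of nonincreasing cost. Choose $0<\kappa<1$ with $\kappa\max_e c_e\le\epsilon L$. Give $e_j$ the *quota* $\kappa_{e_j}=\kappa2^{-j}$, and put $\kappa_e=0$ for $e\notin E^\circ$. Each positive quota exceeds the sum of all later ones, and

$$
\sum_e c_e\kappa_e\le\epsilon L. \tag{6}
$$

For $R\subseteq E$, define

$$
\varphi^R_e(s)=
\begin{cases}
(1-\eta)c_es, & e\in R,\\
c_es-\eta c_e\min\{s,\kappa_e\}, & e\notin R.
\end{cases}
$$

These functions satisfy the hypotheses of Lemma 1. Let $u(R)$ be the lexicographically smallest minimizer of $\varphi^R$ over $P_{in}$. An arc $e\in E^\circ$ is *full for $R$* if $u_e(R)\ge\kappa_e$.

**Lemma 3** *If $e$ is full for $R\setminus\{e\}$, then it is full for $R\cup\{e\}$.*

**Proof:** Let $\varphi,u$ belong to $R\setminus\{e\}$, and let $\varphi',u'$ belong to $R\cup\{e\}$. We have $\varphi'\le\varphi$, with equality at points whose $e$-coordinate is at most $\kappa_e$. If $u'_e<\kappa_e$, then

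$$
\varphi'(u')=\varphi(u')\ge\varphi(u)\ge\varphi'(u)\ge\varphi'(u').
$$

So both points minimize both functions, and the lexicographic rule gives $u=u'$. This contradicts $u_e\ge\kappa_e$. □

### 3.3 Counting Full Arcs

In this section, fix an arbitrary $R\subseteq E$. Let $u=u(R)$, and let $y$ be given by Lemma 1 for $\varphi^R$.

Call $A\in\mathcal A$ *tight* if $u(\delta^-(A))=f(A)$. Extend the support of $y$ to a maximal laminar family of tight sets, and add $V$ if it is absent. Call the result $\mathcal L$, and view it as a tree rooted at $V$.

Restricted to the support of $u$, the incidence vectors of the cuts $\delta^-(A)$, $A\in\mathcal L$, span those of all tight sets. We recall the argument. If two tight sets meet, then their intersection and union are tight, and the two pairs of incidence vectors have the same sum on the support of $u$. Say that two sets *overlap* if they meet and are not nested. Suppose some tight set lies outside the span, and choose such a set $A$ overlapping the fewest members of $\mathcal L$. By maximality, it overlaps some $A'\in\mathcal L$. Both $A\cap A'$ and $A\cup A'$ overlap fewer members of $\mathcal L$, so both lie in the span. Then $A$ lies in the span too, a contradiction.

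For an arc $e$, let $\mathrm{bot}(e)$ be the smallest member of $\mathcal L$ containing its head. Let $\mathrm{top}(e)$ be the smallest member containing both of its ends. For $d\in\mathbb R^E$ and $A\in\mathcal L$, put

$$
\mathrm{ex}_d(A)=\sum_{e:\,\mathrm{bot}(e)=A}d_e-\sum_{e:\,\mathrm{top}(e)=A}d_e .
$$

An arc $e$ enters $A\in\mathcal L$ exactly when $\mathrm{bot}(e)\subseteq A$ and $\mathrm{top}(e)\not\subseteq A$. Thus

$$
d(\delta^-(A))=\sum_{A'\in\mathcal L,\ A'\subseteq A}\mathrm{ex}_d(A'). \tag{7}
$$

Since $u(\delta^-(A))$ is an integer for every $A\in\mathcal L$, so is $\mathrm{ex}_u(A)$.

Call an arc *free* if $0<u_e<1$ and either $e\in R$ or $u_e\ne\kappa_e$. For a free arc, $\varphi^R_e$ is linear near $u_e$. Regard each free arc $e$ as an undirected edge joining $\mathrm{top}(e)$ and $\mathrm{bot}(e)$.

**Lemma 4** *The free arcs form a forest on $\mathcal L$.*

**Proof:** A cycle, possibly a loop, would give a nonzero vector $d$, supported on free arcs, with $\mathrm{ex}_d\equiv0$. By (7) and the spanning property, $d(\delta^-(A))=0$ for every tight $A$. So $u\pm\tau d\in P_{in}$ for small $\tau>0$. The objective is linear on this segment, so both ends are optimal. One of them is lexicographically smaller than $u$, a contradiction. □

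Let $H$ be the set of full arcs. For $t>0$, let $H_t=\{e\in H:c_e\ge t\}$, and let $N_t$ be the number of distinct sets $\mathrm{top}(e)$ with $e\in H_t$. The next lemma is the only place where the non-crossing assumption is used.

**Lemma 5** $N_t\le|T_y(t/2)|+|T_w(t/2)|$.

**Proof:** Let $e\in H_t$. Since $u_e>0$, Lemma 1(b) gives $y(e)\ge(1-\eta)c_e\ge t/2$. So $e$ enters a member of the support of $y$ that contains a node $v\in T_y(t/2)$. This member lies in a child $A$ of $\mathrm{top}(e)$, and $e$ enters $A$ as well.

Since $e\in E^\circ$, we also have $w(e)\ge t/2$. So $e$ leaves a set $B\in\mathcal B$ that contains a node $v'\in T_w(t/2)$.

The head of $e$ lies in $A\setminus B$, and its tail lies in $B\setminus A$. By the non-crossing assumption, $A$ and $B$ are disjoint. The set $\mathrm{top}(e)$ belongs to $\mathcal A\cup\{V\}$, meets $B$, and is not contained in $B$. Hence it contains $B$.

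It follows that $v\in A$ and $v'\in\mathrm{top}(e)\setminus A$. Attach each node of $T_y(t/2)\cup T_w(t/2)$ as a leaf below the smallest member of $\mathcal L$ containing it. Then $\mathrm{top}(e)$ is the lowest common ancestor of two distinct attached leaves. In a rooted tree, $n\ge1$ leaves have at most $n-1$ such ancestors. □

**Lemma 6** $|H_t\cap R|\le N_t+2u(H_t)$.

**Proof:** Let $F$ be the set of free arcs in $H_t\cap R$. Every other arc of $H_t\cap R$ has $u_e=1$. Delete $F$ from the forest of Lemma 4. At least $|F|$ of the resulting components are incident with $F$. At most $N_t$ of them contain $\mathrm{top}(e)$ for some $e\in H_t$.

Let $C$ be one of the remaining components incident with $F$. Then $\mathrm{bot}(e^*)\in C$ for some $e^*\in F$. Consider the integer $\sum_{A\in C}\mathrm{ex}_u(A)$. Free arcs outside $F$ contribute zero to it, and arcs with $u_e\in\{0,1\}$ contribute integers. Every other arc either lies in $F$, or is an unsampled full arc with $u_e=\kappa_e$. We divide these arcs into two groups.

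- *Arcs of cost at least $t$.* They lie in $H_t$, so their tops are outside $C$. Their contribution $\sigma_C$ is the sum of $u_e$ over those with $\mathrm{bot}(e)\in C$. In particular, $\sigma_C\ge u_{e^*}\ge\kappa_{e^*}$.
- *Arcs of cost less than $t$.* They have $u_e=\kappa_e$ and come after $e^*$ in the list. Their contribution $\tau_C$ therefore satisfies $|\tau_C|<\kappa_{e^*}\le\sigma_C$.

So $\sigma_C+\tau_C$ is an integer strictly between $0$ and $2\sigma_C$, which forces $\sigma_C>1/2$. The sums $\sigma_C$ for different components involve disjoint sets of arcs of $H_t$, all with $u_e<1$. Hence

$$
|F|\le N_t+2\sum_{e\in H_t:\,u_e<1}u_e .
$$

Adding the arcs with $u_e=1$ proves the lemma. □

**Lemma 7** $c(H\cap R)\le7L$.

**Proof:** We have $(1-\eta)c(u)\le\varphi^R(u)\le\varphi^R(x)\le L$. Integrating Lemma 6 over $t$, and applying Lemmas 5, 2 and 1(d), gives

$$
c(H\cap R)=\int_0^\infty|H_t\cap R|\,dt
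\le2\sum_A y_A+2\sum_B w_B+2c(u)
\le4.4L+\frac{2L}{1-\eta}\le7L. \qquad\square
$$

### 3.4 Proof of Theorem 2

Now let $R$ be random. For $e\in E^\circ$, let $h_e$ be the probability that $e\notin R$ and $e$ is full for $R$. For all other arcs, put $h_e=0$.

The event $e\in R$ is independent of $R\setminus\{e\}$. So Lemma 3 gives, for $e\in E^\circ$,

$$
\begin{aligned}
p_eh_e&\le p_e\Pr[e\text{ is full for }R\setminus\{e\}]\\
&\le p_e\Pr[e\text{ is full for }R\cup\{e\}]
=\Pr[e\in R\text{ and }e\text{ is full for }R].
\end{aligned}
$$

Multiplying by $c_e$, summing, and applying Lemma 7 yields $\sum_e c_ep_eh_e\le7L$.

For the second inequality, fix $R$, let $u=u(R)$, and consider the terms in Lemma 1(c). Each is at most $c_ex_e$. If $e\in R$, the term is at most $(1-\eta)c_ex_e$. The same holds if $e\in E^\circ$ is not full, because then $u_e<\kappa_e$, and Lemma 1(b) gives $y(e)\le(1-\eta)c_e$. Taking expectations,

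$$
\mathbb E\,\varphi^R(u)\le L-\eta\sum_{e\in E^\circ}c_ex_e(1-h_e). \tag{8}
$$

Since $P_{in}$ is integral, $\mathrm{In}(R)$ minimizes $c^R$ over all of $P_{in}$. By (3) and (6),

$$
(1-\epsilon)L-\eta\,c(\mathrm{In}(R)\cap R)\le c^R(\mathrm{In}(R))\le c^R(u)\le\varphi^R(u)+\epsilon L .
$$

Combining this with (8) and (5), we obtain

$$
\mathbb E\,c(\mathrm{In}(R)\cap R)\ge\sum_e c_ex_e(1-h_e)-\Big(2\epsilon+\frac{2\epsilon}{\eta}\Big)L .
$$

Finally, $2\epsilon+2\epsilon/\eta<1/1000$. □

### 3.5 Proof of Theorem 1

We may assume that neither Case 1 nor Case 2 applies. All sums in this section range over small arcs, so $\frac34L\le\sum c_ex_e\le L$. For the sets $R$ and $R'$ of Algorithm 2.1, define

$$
a_e=\Pr[e\in\mathrm{In}(R\cup\{e\})],\qquad
b_e=\Pr[e\in\mathrm{Out}(R'\cup\{e\})].
$$

The small arcs belong to $R$ independently, with probabilities $mx_e$. They are marked independently, with probabilities $a_e$. Hence they belong to $R'$ independently, with probabilities $Mx_ea_e$.

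Theorem 2, applied to $R$, gives

$$
m\sum c_ex_ea_e=\mathbb E\,c(\mathrm{In}(R)\cap R)\ge\Big(\frac34-\frac7m-\frac1{1000}\Big)L .
$$

Thus $\sum c_ex_ea_e\ge0.019L$. Next, apply Theorem 2 to $R'$ and the out-cover. It gives numbers $h'_e$ with $\sum c_ex_ea_eh'_e\le7L/M$. Since $a_e\le1$, it also gives

$$
M\sum c_ex_ea_eb_e=\mathbb E\,c(\mathrm{Out}(R')\cap R')
\ge\sum c_ex_ea_e(1-h'_e)-\frac{L}{1000}\ge0.011L .
$$

So $\sum c_ex_ea_eb_e\ge10^{-5}L$. The Cauchy–Schwarz inequality and $\sum c_ex_eb_e\le L$ now yield

$$
\sum c_ex_ea_e^2b_e\ge10^{-10}L. \tag{9}
$$

Fix a small arc $e$. Let $X$ be the indicator of the event $e\in\mathrm{In}(R\cup\{e\})$. Let $Y$ be the conditional probability of $e\in\mathrm{Out}(R'\cup\{e\})$ given $\theta'$, so that $Y$ averages over the marks. Then $X$ is a function of $\theta$, $Y$ is a function of $\theta'$, and neither depends on coordinate $e$.

Write $X=\sum_S X_S$ and $Y=\sum_S Y_S$ for their orthogonal (Efron–Stein) decompositions, indexed by sets $S$ of coordinates (O'Donnell 2014, Chapter 8). Each coordinate of $\theta'$ is copied from $\theta$ with probability $\rho$ and is fresh otherwise. Therefore

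$$
\begin{aligned}
\mathbb E[XY]=\sum_S\rho^{|S|}\langle X_S,Y_S\rangle
&\ge a_eb_e-\rho\sqrt{\mathbb E[X^2]\,\mathbb E[Y^2]}\\
&\ge a_eb_e-\rho\sqrt{a_eb_e}\ \ge\ \tfrac12(a_eb_e-\rho^2).
\end{aligned}
$$

Consider the event that $\theta'_e$ is copied from $\theta_e$, that $\theta_e\le mx_e$, and that $e$ is marked. It has probability $\rho\,m\,x_ea_e$, and it implies $e\in R\cap R'$. It is independent of all other coordinates and marks. Hence

$$
\Pr[e\in\mathrm{In}(R)\cap\mathrm{Out}(R')]\ge\rho\,m\,x_ea_e\,\mathbb E[XY]\ge\frac{\rho m}{2}\,x_e\,(a_e^2b_e-\rho^2).
$$

By (9), the expected cost of the common arcs is at least

$$
\frac{\rho m}{2}\,(10^{-10}-\rho^2)L=3.75\cdot10^{-15}L .
$$

Each cover has discounted cost at most $L$, and so has true cost at most $L/(1-\eta)$. The expected cost of their union is therefore at most

$$
\frac{2L}{1-\eta}-3.75\cdot10^{-15}L\ \le\ (2-10^{-15})L .
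$$

Together with Section 2.1, this proves Theorem 1. □

### 3.6 Bad Case Examples

**Some relation between the two families is necessary.** Take $K^2$ node-disjoint arcs $e_{ij}$ of unit cost, arranged in rows and columns. Let $\mathcal A$ consist of the sets that, for every row $i$:

- omit the tail of $e_{i1}$ and contain the head of $e_{iK}$;
- for each $j<K$, contain the head of $e_{ij}$ if and only if they contain the tail of $e_{i,j+1}$.

This family is closed under union and intersection. With $f\equiv1$, the in-covers are exactly the arc sets containing a whole row. Let $\mathcal B$ consist of the complements of the sets defined in the same way from the columns, and put $g\equiv1$. The out-covers are then the arc sets containing a whole column.

The point $x\equiv1/K$ is feasible and costs $K$, whereas every integral solution costs at least $2K-1$. So the integrality gap of $(IP)$, with no assumption linking the families, is two.

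**Theorem 2 fails for strong connectivity.** Join $s$ to $t$ by $K$ internally disjoint paths, each made of $n$ arcs of unit cost. Add a root $r$. Treat the arcs $r\to s$ and $t\to r$, and the reverse of every path arc, as already bought. The minimal in-covers and the minimal out-covers are both exactly the $K$ paths. Thus $L_{in}=L_{out}=L=n$ for $x\equiv1/K$.

Sample each arc with probability $m/K$. As $K\to\infty$ with $n$ fixed, the probability that some path has two sampled arcs tends to zero. So $\mathbb E\,c(\mathrm{In}(R)\cap R)\le1+o(1)$, while the conclusion of Theorem 2 would give more than $n/2$. This instance is easy to solve, but it shows that independent discounts cannot move a cover when many arcs must be exchanged together.

## 4. Future Directions

- *Removing the non-crossing assumption.* We have not beaten the factor of two for all crossing supermodular requirements, nor for weighted $k$-arc-connected spanning subgraphs. Only Lemma 5 uses the assumption. The second example suggests that an extension would have to sample whole paths instead of single arcs.
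- *Improving the constant and derandomizing.* Theorem 2 has moderate constants, and nearly all of the loss occurs in Section 3.5. A direct way to make both halves choose the same sampled arcs could give a much better ratio.
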